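# Diffusion DPO Needs Two Timesteps

Claude

*Autonomous unpublished manuscript*

## Abstract

Diffusion-DPO and its debiased variant DeDPO evaluate the network at one noise level per training example. We prove that no loss of this kind can align a diffusion model in general, even with unlimited human labels. For every small $\delta$ we give a family of Bradley–Terry preferences on which a win rate of $1-4\delta$ is attainable, yet no single-timestep loss guarantees more than $\frac12+\frac\delta2+\delta^2$. This bound is sharp: supervised fine-tuning on the preferred images matches it to within $4\delta^2$. Diffusion-DPO itself fails at all temperatures at once on a two-dimensional Gaussian with a three-valued reward. Two timesteps remove the obstruction. We give an offline loss, with no reward model, whose minimizer generates exactly the regularized win-rate optimum. With arbitrarily biased synthetic labels and $n_l$ human labels, the learned image distribution converges in KL divergence at rate $1/n_l$.

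## 1 Introduction

Direct Preference Optimization (DPO) [2] rests on an exact statement: with enough data and capacity, its minimizer is the reward-tilted reference model. Diffusion models have no tractable likelihood, so Diffusion-DPO [3] replaces the log-likelihood ratio by a difference of denoising errors at one random timestep.

Pham et al. [1] treat this surrogate as binary classification. Their method, DeDPO, removes the bias of synthetic labels, and they prove that its logit converges to the population optimum of the classification problem. The real goal, which their human study measures, is that people prefer the generated images. **Their theorem leaves open whether the optimal classifier is a good generator.**

Their motivating example suggests where to look: human raters reward fine detail that the synthetic labeler overlooks. A sampler fixes composition at high noise and detail at low noise. Suppose a composition is excellent when its detail is right and poor otherwise. To choose it, the early steps must know that the later steps will get the detail right. A loss that treats timesteps separately sees only how that composition fares on average.

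We make three contributions. **First**, we prove that this obstruction holds for every single-timestep loss, and we determine the best worst-case win rate to first order (Theorem 1). **Second**, we give an explicit instance on which no temperature or timestep weighting rescues Diffusion-DPO or DeDPO (Theorem 2). **Third**, we show that one label-free term coupling two timesteps makes alignment exact, with a finite-sample guarantee for the generated images (Theorems 3 and 4).

## 2 Related Work

**Single-timestep preference losses.** Wallace et al. [3] derive their loss as a Jensen upper bound. Zhu et al. [5] bound the bias of Monte Carlo DPO losses by the variance of the likelihood estimate. Zhang et al. [6] derive a step-level objective from the advantage function of the reference, and Jiang et al. [7] observe collapse in toy experiments. Lu et al. [8] show that guidance by an expected reward differs from exact reward tilting. These works study particular objectives. We know of no earlier lower bound for all single-timestep losses. Ours uses the classical fact that rapid oscillations vanish under weak limits.

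**Trajectory-level losses.** Our loss starts from IPO [4], the log-variance loss [9] and relative trajectory balance [10]. The last two evaluate whole trajectories and require a reward. Ou et al. [11] use a per-step upper bound with intermediate rewards. We reduce the trajectory loss exactly to two timesteps. The mixed KL and $\chi^2$ regularizer is due to Huang et al. [12], and Liu et al. [13] analyze supervised terms as regularizers for DPO.

**Doubly robust estimators.** Our label correction is that of [1, 14]. Xia et al. [15] prove regret bounds for debiased DPO and IPO with language models, where likelihoods are available exactly.

## 3 Preliminaries

**Diffusion models.** We fix the prompt and index time by the signal-to-noise ratio $t$, as in [16]. Small $t$ means high noise. An image $X\in\mathbb R^d$ is noised as $Y_t=tX+B_t$, where $B$ is an independent Brownian motion.

A *model* is a Borel denoiser $D_t(y)$ of linear growth in $y$, uniformly on bounded time intervals. Its sampler, the continuous-time DDPM, is
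$$dY_t=D_t(Y_t)\,dt+dB_t,\qquad Y_0=0 .$$
Write $P_D$ for the law of the path and $p_D$ for the law of the output $\lim_t Y_t/t$. If the limit does not exist, the output loses every comparison.

We use two standard facts. By Girsanov's theorem [17, §3.5 and §5.3], $P_D$ is well defined, and for paths restricted to $[0,T]$,
$$\log\frac{dP_D}{dP_{D'}}=\int_0^T\langle D_t-D'_t,\,dY_t-D'_t\,dt\rangle-\frac12\int_0^T|D_t-D_t'|^2dt. \tag{1}$$
By the innovation theorem [18, Thm. 7.12], the sampler of the *exact denoiser* $D^p_t(y)=\mathbb E_{X\sim p}[X\mid Y_t=y]$ has the law of $(tX+B_t)_t$ with $X\sim p$.

**Preference data.** Two images $x^0,x^1$ are drawn independently from $\mu$, which is either compactly supported or $\mathcal N(0,\Sigma)$ with $0\prec\Sigma\preceq I$. The human label is $z=1$ with probability $g(x^1,x^0)$, where $g(x,x')+g(x',x)=1$. A Bradley–Terry preference has $g(x,x')=\sigma(r(x)-r(x'))$, with $\sigma$ the sigmoid. Define
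$$W(x)=\mathbb E_{X'\sim\mu}\,g(x,X'),\qquad \mathrm{Win}(D)=\mathbb E_{p_D}W .$$

The reference $D^{\rm ref}$ is the exact denoiser of a law $p_{\rm ref}$ with $\log(dp_{\rm ref}/d\mu)$ bounded. We write $u_t=D_t-D_t^{\rm ref}$.

**Diffusion-DPO and DeDPO.** The denoising gain toward a target $x$ is
$$h_t(x)=\tfrac12|x-D^{\rm ref}_t(Y_t)|^2-\tfrac12|x-D_t(Y_t)|^2=\langle u_t,x-D_t^{\rm ref}\rangle-\tfrac12|u_t|^2 .$$
Superscripts $0$ and $1$ refer to the two images. Put $h_t^i=h_t^i(x^i)$ and $f_t=h_t^1-h_t^0$. A *DPO-type loss* is
$$\omega(t)\left[\varphi(\beta_tf_t)-(z-\tfrac12)\,\beta_tf_t\right]. \tag{2}$$
Here $\omega>0$ is locally integrable, $\beta_t>0$ is locally bounded, and $\varphi$ is even and convex, with a unique minimum and at most quadratic growth. Diffusion-DPO is the case $\varphi(v)=\log(2\cosh(v/2))$ with $\beta_t\propto t$. Single-timestep IPO and label smoothing also have this form.

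Suppose $z$ is observed only when an independent Bernoulli$(q)$ variable $o$ equals $1$. Given a fixed synthetic labeler $\hat g(x^1,x^0)\in[0,1]$, DeDPO replaces $z$ by
$$\hat w=\hat g+\frac oq\,(z-\hat g).$$
Since $\mathbb E[\hat w\mid x^0,x^1,z]=z$, the population loss is unchanged.

## 4 Method

### 4.1 Problem setting

The lower bounds use a setting favorable to the learner. The data are on-policy, with $\mu=p_{\rm ref}$ a Gaussian on $\mathbb R^2$, and the population loss is known. We write $x=(a,b)$ and think of $a$ as composition and $b$ as detail.

**Model class.** For $M\ge1$, let $\mathcal D_M$ contain all models with $|u_t(y)|\le M/\sqrt{1+t}$. Equivalently, fine-tuning changes the $v$-prediction by at most $M$.

This class contains the natural targets. If $\mu$ is Gaussian and $\log(dp/d\mu)$ takes values in an interval of length $c$, then
$$|D_t^p-D_t^\mu|\le\sqrt{2c/(1+t)}. \tag{3}$$
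Indeed, the posterior under $p$ has KL divergence at most $c$ from the posterior under $\mu$. The latter is Gaussian with covariance at most $I/(1+t)$, so the Donsker–Varadhan inequality for linear functions gives (3).

**Single-timestep losses.** Draw any fixed number of noisy copies $y^{i,j}=tx^i+\sqrt t\,\epsilon^{i,j}$ of each image, all at the same level $t$. The Gaussian noises are independent, except that the two images may share theirs. Let $\mathbf u=(u_t(y^{i,j}))_{i,j}$.

A *single-timestep loss* is any Borel function $\ell(t,\mathbf x,\mathbf y,\mathbf u,z)$ that is continuous in $\mathbf u$ and satisfies
$$\int_0^\tau\mathbb E\sup_{z,\ |u^{i,j}|\le M}|\ell|\,dt<\infty\qquad\text{for all }\tau,M .$$
It may depend arbitrarily on time, the clean images, the noises and the reference, and it need not be convex.

Put $\mathcal R_\tau(D)=\int_0^\tau\mathbb E\,\ell\,dt$. A *minimizer* is a model that minimizes $\mathcal R_\tau$ over $\mathcal D_M$ for every $\tau$. Timesteps can be modified separately, so every minimizer of a finite total loss has this property.

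Let $\mathcal R^0_\tau$ be the same risk when $z$ is a fair coin. Call the loss *stable* if uninformative labels keep the model at the reference. Precisely, for all $\tau$ and $M$, every sequence in $\mathcal D_M$ with $\limsup\mathcal R^0_\tau(D)\le\mathcal R^0_\tau(D^{\rm ref})$ must satisfy
$$\|u\|_\tau^2:=\int_0^\tau\mathbb E_{\rm ref}|u_t(Y_t)|^2dt\to0 .$$

**Proposition 1.** For $\mu=\mathcal N(0,I)$, every DPO-type loss is stable, with independent or shared noise.

### 4.2 One timestep is not enough

Fix $\delta\in(0,\frac14]$ and let $\mu=\mathcal N(0,I_2)$. For an interval $S$ of standard Gaussian mass $\delta$ and a frequency $N$, consider the Bradley–Terry reward
$$r(a,b)=\log(1/\delta)\;\mathbf 1\{a\in S\}\;\operatorname{sign}\sin(Nb). \tag{4}$$
Images with positive reward have mass $\delta/2$, and they win with probability at least $1-2\delta$. With exact likelihoods, DPO at temperature $\frac12$ would return the law proportional to $\mu e^{2r}$. Its win rate is at least $1-4\delta$ for every $S$ and $N$.

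**Theorem 1 (Single-timestep barrier).** Fix $\delta$, $M$ and any single-timestep loss. Let $\bar w=\frac12+\frac\delta2+\delta^2$.

1. Suppose the loss is stable. For every $S$ there are $\tau,c>0$ such that, for all large $N$ and all $D\in\mathcal D_M$,
$$\mathrm{Win}(D)>\bar w\quad\Longrightarrow\quad\mathcal R_\tau(D)\ge\mathcal R_\tau(D^{\rm ref})+c .$$
In particular, every minimizer has win rate at most $\bar w$.
2. Whether or not the loss is stable, there is a $\tau$ such that for every tolerance $c>0$ some reward (4) has the following property. Every $D\in\mathcal D_M$ can be changed on $[0,\tau]$ into a model $D'\in\mathcal D_M$ with
$$\mathcal R_\tau(D')\le\inf_{\mathcal D_M}\mathcal R_\tau+c\qquad\text{and}\qquad\mathrm{Win}(D')\le\bar w .$$

Part 1 says that every well-aligned model scores worse on the noisy steps than the untrained reference.

**The bound is sharp.** Supervised fine-tuning on the preferred images is a single-timestep method. For large $M$ it returns the law $2W\mu$, whose win rate is $\frac12+2\operatorname{Var}W$. On (4) this is at least $\frac12+\frac\delta2-3\delta^2$, by (9) below. In the worst case over this family, no single-timestep loss improves on it by more than $4\delta^2$.

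Theorem 1 chooses the preference after the loss. For DPO-type losses, one instance with no oscillation defeats all hyperparameters. Let $\mu=\mathcal N(0,\operatorname{diag}(1,\varsigma^2))$, so that detail is a low-variance direction. Let $S=(a_0,\infty)$ have mass $\delta$, and put
$$r(a,b)=\log(1/\delta)\cdot\begin{cases}1,&a\in S,\ b>0,\\-2,&a\in S,\ b\le0,\\0,&a\notin S.\end{cases} \tag{5}$$
Again, images with positive reward have mass $\delta/2$ and win with probability at least $1-2\delta$.

**Theorem 2 (Failure at every temperature).** Let $0<\varsigma\le\delta^3/(50M^2)$, and noise the two images independently. For every $D\in\mathcal D_M$ with $\mathrm{Win}(D)>\frac12+\delta$ there is a $D'\in\mathcal D_M$, equal to $D$ after some time $\tau$, such that
$$\mathrm{Win}(D')\le\tfrac12+\delta\qquad\text{and}\qquad\mathcal R_\tau(D')<\mathcal R_\tau(D)\ \text{ for every DPO-type loss.}$$

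Realizability therefore does not help. Offered only a well-aligned $D$ and its companion $D'$, the DeDPO population loss selects $D'$, however accurate the synthetic labeler is.

### 4.3 Two-timestep loss

Noise each image along its own Brownian path, and observe the path at two levels $s<t$. The increment
$$\tilde x=\frac{Y_t-Y_s}{t-s}$$
is a fresh noisy copy of the image. Let $f_{s,t}=h^1_s(\tilde x^1)-h_s^0(\tilde x^0)$ be the usual margin at level $s$, with these noisy targets in place of the clean ones.

Write $\mathsf E$ for expectation over the noise alone. For $\beta>0$, $\lambda\ge0$ and a horizon $T$, the loss of one pair is
$$\begin{aligned}\ell_T(D)={}&\int_0^T\mathsf E\Big[\frac\beta4\big(|u_t^0|^2+|u_t^1|^2\big)-\frac12\Big(\hat w-\frac12\Big)f_t-\frac\lambda2\big(h_t^0+h_t^1\big)\Big]dt\\&+\frac\beta2\iint_{0<s<t<T}\mathsf E\big[f_{s,t}\,f_t\big]\,ds\,dt .\end{aligned} \tag{6}$$
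The first line is a single-timestep loss, and its $\lambda$ term is ordinary denoising. The second line uses no labels. It lets the noisy steps respond to what the later steps have learned. Sampling $(s,t)$ gives an unbiased estimate of (6) with twice the network evaluations of Diffusion-DPO.

Put $L_T(D)=\mathbb E\,\ell_T(D)$ and $L(D)=\liminf_{T\to\infty}L_T(D)$.

### 4.4 Properties of the two-timestep loss

#### 4.4.1 The loss is exact

Let $D^T$ follow $D$ until time $T$ and the reference afterward. Let $H=\log(dP_{D^T}/dP_{\rm ref})$, evaluated on a whole noising path, and let $F=H^1-H^0$.

**Proposition 2.** The loss (6) equals a full-trajectory loss:
$$\ell_T(D)=\mathsf E\Big[\frac\beta4F^2-\frac12\Big(\hat w-\frac12\Big)F-\frac\lambda2(H^0+H^1)\Big].$$
Suppose also that $\|f_t\|_{L^4}\le A\omega(t)$ and $\||u_t^0|^2+|u_t^1|^2\|_{L^2}\le A\omega(t)$, for some $A\ge1$ and a positive nonincreasing probability density $\omega$ on $(0,T)$. Then the double integral in (6) has an unbiased two-timestep estimate with second moment at most $81A^4$.

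Let $p^*$ maximize the regularized human win rate
$$\mathbb E_pW-\beta\,\mathrm{KL}(p\,\|\,p_{\rm ref})-\frac\lambda2\chi^2(p\,\|\,\mu). \tag{7}$$
Let $D^*$ be its exact denoiser, let $P^*=P_{D^*}$, and let $Q$ be the law of the noising path when $X\sim\mu$.

**Theorem 3 (Two timesteps suffice).** For every preference and every synthetic labeler, there is a constant $L^*$ such that, for all $D$ and $T$,
$$L_T(D)-L^*=\frac\beta2\operatorname{Var}_Q\Big(\log\frac{dP_{D^T}}{dP^*}\Big)+\lambda\,\mathrm{KL}(P^*\|P_{D^T}). \tag{8}$$
Moreover, $L(D^*)=L^*$ and $L(D)-L^*\ge\lambda\,\mathrm{KL}(p^*\|p_D)$.

If $\lambda>0$, every minimizer of $L$ generates $p^*$. If $\lambda=0$, so that $p^*\propto p_{\rm ref}\,e^{W/\beta}$, the same holds for every minimizer with $P_D\ll P_{\rm ref}$.

**Corollary 1 (Separation).** Take $\beta=\delta/\log(2/\delta)$, $\lambda=\delta^2$ and $M\ge\sqrt{2/\beta}$. On every instance (4) or (5), the minimizer $D^*$ belongs to $\mathcal D_M$ and has win rate at least $1-4\delta$. Every model with $L(D)\le L^*+\delta^4$ has win rate at least $1-5\delta$.

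The data and model class are those of Theorems 1 and 2. The hyperparameters and the tolerance do not depend on $S$, $N$ or $\varsigma$.

#### 4.4.2 Convergence of the generated distribution

We now observe $n$ independent pairs, of which $n_l=qn$ carry a human label on average. The empirical objective is the average of (6), which is the objective of training with fresh noise at each reuse of a pair.

**Theorem 4.** Let $0<\beta,\lambda\le1\le A$. Let $\mathcal C$ be a finite class of models that equal the reference after time $T$, and put $K=\log|\mathcal C|$. Assume that $\mathsf E H^2\le A^2$ for all images and all $D\in\mathcal C$, and that $|\log(dp^*/dp_{\rm ref})|\le A$. Then the empirical minimizer $\hat D$ over $\mathcal C$ satisfies
$$\lambda\,\mathbb E\,\mathrm{KL}(p^*\|p_{\hat D})\le2\min_{D\in\mathcal C}\big(L_T(D)-L^*\big)+\frac{CA^2K}{\beta n}+C\min\Big\{\frac{(A+1/\beta)K}{n_l},\ A\,\mathbb E|z-\hat g|\Big\},$$
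where $C$ is a universal constant.

Up to approximation error, any labeler gives rate $1/n_l$, and a perfect labeler gives rate $1/n$.

## 5 Conclusion

Correcting synthetic labels does not make Diffusion-DPO an alignment method with a guarantee. A second bias comes from treating noise levels separately, and no single-timestep loss removes it. Coupling two noise levels removes it exactly, and training remains offline and free of a reward model.

# Supplementary Material

## A Theoretical Proofs

### A.1 Single-timestep losses

**Notation.** For the reward (4), the symmetry $b\mapsto-b$ gives
$$W=\tfrac12+\kappa\,\mathbf 1\{a\in S\}\operatorname{sign}\sin(Nb),\qquad \tfrac12>\kappa\ge(1-\delta)\Big(\frac1{1+\delta}-\frac12\Big)\ge\frac{1-3\delta}2. \tag{9}$$
Hence $\operatorname{Var}W=\delta\kappa^2$ and $\mathrm{Win}(D)\le\frac12+\frac12\,p_D(a\in S)$.

In both (4) and (5), the first coordinate of $D_t^{\rm ref}(y)$ is $y_1/(1+t)$. Under the sampler of $D\in\mathcal D_M$, the process $Z_t=Y_{t,1}/(1+t)$ therefore satisfies
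$$dZ_t=\frac{u_{t,1}\,dt+dB_{t,1}}{1+t},\qquad\int_\tau^\infty\frac{|u_{t,1}|}{1+t}\,dt\le\frac{2M}{\sqrt{1+\tau}}. \tag{10}$$
It converges to the coordinate $a$ of the output. The second coordinate converges by the same argument.

It follows that $\mathbb E|a-Z_\tau|\le(2M+1)/\sqrt{1+\tau}$. If $S^\eta$ is the $\eta$-neighborhood of $S$, Markov's inequality gives
$$p_D(a\in S)\le P_D(Z_\tau\in S^\eta)+\frac{2M+1}{\eta\sqrt{1+\tau}}. \tag{11}$$
Thus the late steps cannot change the composition. The next lemma shows that the early steps cannot see the preference.

**Lemma 1.** For every single-timestep loss and all fixed $S,\tau,M$, the risk under (4) satisfies
$$\sup_{D\in\mathcal D_M}|\mathcal R_\tau(D)-\mathcal R^0_\tau(D)|\to0\qquad(N\to\infty).$$

*Proof.* Let $\Psi=\ell|_{z=1}-\ell|_{z=0}$ and $\psi_N=\sigma(r(x^1)-r(x^0))-\frac12$. Then
$$\mathcal R_\tau(D)-\mathcal R_\tau^0(D)=\int_0^\tau\mathbb E[\psi_N\Psi]\,dt .$$

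Fix $t$ and condition on $\zeta=(\mathbf y,a^0,a^1,b^1-b^0)$. The only remaining variable is $b^0$. It has a Gaussian density $\pi_\zeta$, because $\zeta$ contains only finitely many independently noised observations of it. This holds for both independent and shared noise.

Whatever the model is, $\mathbf u$ is determined by $\zeta$ and lies in the compact set $\mathcal K=\{|u^{i,j}|\le M\text{ for all }i,j\}$. For $\mathbf v\in\mathcal K$ put
$$G_{\mathbf v}(b^0)=\Psi(t,\mathbf x,\mathbf y,\mathbf v)\,\pi_\zeta(b^0).$$
Shifting $b^0$ by $\pi/N$ with $\zeta$ fixed negates both rewards, so it negates $\psi_N$. Since $|\psi_N|\le\frac12$,
$$\big|\mathbb E[\psi_N\Psi\mid\zeta]\big|\le\frac14\sup_{\mathbf v\in\mathcal K}\big\|G_{\mathbf v}(\cdot+\pi/N)-G_{\mathbf v}\big\|_{L^1(\mathbb R)} .$$
The right side does not involve $D$.

For almost every $(t,\zeta)$, the map $\mathbf v\mapsto G_{\mathbf v}$ is continuous into $L^1$, by continuity of $\ell$ and its integrable envelope. Its image is compact. Translation is continuous uniformly on compact subsets of $L^1$, so the right side tends to zero.

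The right side is also at most $\frac12\mathbb E[\sup_{\mathcal K}|\Psi|\mid\zeta]$, which is integrable in $(t,\zeta)$. Dominated convergence completes the proof. ∎

**Proof of Theorem 1.**

*Part 1.* Choose $\eta$ so that $S^\eta$ has Gaussian mass less than $\delta+\delta^2/2$. Under the reference, $Z_\tau\sim\mathcal N(0,\tau/(1+\tau))$. We can therefore choose $\tau$ so that $P_{\rm ref}(Z_\tau\in S^\eta)\le\delta+\delta^2/2$ and the last term of (11) is at most $\delta^2/2$. These choices do not depend on $N$.

Suppose $\mathrm{Win}(D)>\bar w$. Then $p_D(a\in S)>\delta+2\delta^2$, and (11) gives
$$P_D(Z_\tau\in S^\eta)-P_{\rm ref}(Z_\tau\in S^\eta)>\delta^2 .$$
By (1), $\mathrm{KL}(P_{\rm ref}\|P_D)$ on $[0,\tau]$ equals $\frac12\|u\|_\tau^2$. Pinsker's inequality yields $\|u\|_\tau\ge2\delta^2$.

By stability, there is $c>0$ such that every $D\in\mathcal D_M$ with $\|u\|_\tau\ge2\delta^2$ has
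$$\mathcal R_\tau^0(D)\ge\mathcal R^0_\tau(D^{\rm ref})+3c .$$
For large $N$ the supremum in Lemma 1 is at most $c$. Applying this to $D$ and to $D^{\rm ref}$ proves the claim.

*Part 2.* Let $J$ be the largest integer with $J\delta<1$, so that $1/J\le\delta/(1-\delta)$. Choose intervals $S_1,\dots,S_J$ of mass $\delta$, and $\eta>0$, such that the sets $S_j^\eta$ are disjoint. Choose $\tau$ so that the last term of (11) is at most $\delta^2/2$.

Let $D^0\in\mathcal D_M$ minimize $\mathcal R_\tau^0$ to within $c/3$. By disjointness, some $j$ has $P_{D^0}(Z_\tau\in S_j^\eta)\le1/J$. Take $S=S_j$, and take $N$ so large that the supremum in Lemma 1 is at most $c/3$.

Given $D$, let $D'$ equal $D^0$ on $[0,\tau]$ and $D$ afterward. Then $\mathcal R_\tau(D')\le\inf\mathcal R_\tau+c$. By (11) and $\delta\le\frac14$,
$$\mathrm{Win}(D')\le\frac12+\frac{\delta}{2(1-\delta)}+\frac{\delta^2}4\le\bar w .\qquad∎$$

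**Proof of Proposition 1.** We have
$$\mathcal R_\tau^0(D)-\mathcal R^0_\tau(D^{\rm ref})=\int_0^\tau\omega(t)\,\mathbb E[\varphi(\beta_tf_t)-\varphi(0)]\,dt\ge0 .$$
If this tends to zero along a sequence, then $f_t\to0$ in measure, jointly in $t\le\tau$ and the sample. Given $(t,y^0,y^1)$, the variable $f_t$ is Gaussian. Its conditional variance must therefore tend to zero in measure.

With independent noise, that variance is $(|u^0|^2+|u^1|^2)/(1+t)$, so $u^0\to0$ in measure.

With shared noise, it is $|u^1-u^0|^2/(2+t)$, so $u^1-u^0\to0$ in measure. Substituting this into $f_t$ and using $y^1-y^0=t(x^1-x^0)$ gives $\langle u^0,x^1-x^0\rangle/(1+t)\to0$ in measure. Since $x^1$ is a standard Gaussian independent of $(x^0,u^0)$, again $u^0\to0$ in measure.

In both cases, boundedness of $u$ gives $\|u\|_\tau\to0$. ∎

**Proof of Theorem 2.**

*The loss follows the value of the reference.* Let $V_t(y)=\mathbb E[W(X)\mid Y_t=y]$. The posterior is proportional to $e^{\langle y,x\rangle-t|x|^2/2}\mu(dx)$, so $\nabla V_t(y)=\operatorname{Cov}(X,W(X)\mid Y_t=y)$. Using $g(x,x')+g(x',x)=1$,
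$$\mathbb E[(z-\tfrac12)f_t]=2\,\mathbb E[(W(X)-\tfrac12)h_t(X)]=2\,\mathbb E\langle u_t,\nabla V_t\rangle-\mathbb E[(V_t-\tfrac12)|u_t|^2]. \tag{12}$$

Given $(y^0,y^1)$, the margin $f_t$ is Gaussian with mean $\frac12(|u^0|^2-|u^1|^2)$ and variance $\sum_i\langle u^i,\Sigma_tu^i\rangle$, where the posterior covariance $\Sigma_t$ is diagonal. Hence $\mathbb E\varphi(\beta_tf_t)$ is unchanged if we negate the first coordinate of $u_t$ on any set of inputs.

Define $\tau$ by $\sqrt{1+\tau}=2M/\delta$. Obtain $D'$ from $D$ by negating $u_{t,1}$ wherever $t\le\tau$ and $u_{t,1}\,\partial_1V_t<0$. Then $D'\in\mathcal D_M$, and by (12),
$$\mathcal R_\tau(D)-\mathcal R_\tau(D')=4\int_0^\tau\omega(t)\,\beta_t\,\mathbb E\big[(-u_{t,1}\partial_1V_t)_+\big]dt .$$
This is positive for every DPO-type loss unless $D=D'$ almost everywhere. In that case $P_D=P_{D'}$ by (1). It remains to prove that $\mathrm{Win}(D')\le\frac12+\delta$.

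*The value points away from $S$.* An image outside $S$ beats a random image in $S$ with probability $\frac12+\gamma$, where
$$\gamma=\frac12\Big(\frac\delta{1+\delta}-\frac{\delta^2}{1+\delta^2}\Big)\in\Big[\frac\delta4,\frac\delta2\Big].$$
Therefore, almost everywhere and for some $\kappa'\in[0,\frac12]$,
$$W=\tfrac12+\delta\gamma+\mathbf 1\{a\in S\}(\kappa'\operatorname{sign}b-\gamma).$$

The two coordinates are independent under the posterior, and $\Pr(a\in S\mid Y_t=y)$ has positive derivative in $y_1$. Put $\Theta_t=\mathbb E[\operatorname{sign}b\mid Y_t=y]$. Then $\partial_1V_t$ has the sign of $\kappa'\Theta_t-\gamma$. Consequently $u'_{t,1}\le0$ whenever $t\le\tau$ and $|\Theta_t|<\delta/2$.

*The detail stays hidden until $\tau$.* Let $\xi_t=Y_{t,2}/(1+t\varsigma^2)$. The posterior of $b$ has mean $\varsigma^2\xi_t$ and variance $\varsigma^2/(1+t\varsigma^2)$. Since $\tau\varsigma^2\le\frac12$, for $t\le\tau$ we have
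$$|\Theta_t|\le\sqrt{2/\pi}\;\varsigma\sqrt{1+t\varsigma^2}\;|\xi_t|\le\varsigma|\xi_t| .$$

Under $P_{D'}$ we have $d\xi_t=(u'_{t,2}\,dt+dB_{t,2})/(1+t\varsigma^2)$. The bound on $u'$ and Doob's inequality give
$$\mathbb E\sup_{t\le\tau}|\xi_t|\le2M\sqrt{1+\tau}+2\sqrt\tau\le8M^2/\delta .$$
By Markov's inequality, $|\Theta_t|<\delta/2$ throughout $[0,\tau]$, except with probability at most $16\varsigma M^2/\delta^2\le\delta/3$.

*Combining the bounds.* Outside that exceptional event, (10) gives $a\le G+\delta$, where $G=\int_0^\infty dB_{t,1}/(1+t)$ is standard Gaussian. Thus
$$p_{D'}(a\in S)\le\delta+\frac{\delta}{\sqrt{2\pi}}+\frac\delta3\le\frac{7\delta}4 .$$
Finally, $\mathrm{Win}(D')\le\frac12+\delta\gamma+\frac12p_{D'}(a\in S)\le\frac12+\frac\delta8+\frac{7\delta}8$. ∎

### A.2 The two-timestep loss

**Proof of Proposition 2.** Condition on the pair. Let $B=(B^0,B^1)$ and $U_t=(-u_t^0,u_t^1)$. Substituting $dY^i=x^i\,dt+dB^i$ into (1) gives
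$$H^i=\int_0^T\langle u^i_t,dB_t^i\rangle+\int_0^Th^i_t\,dt .$$
By linear growth, all integrands have bounded moments of every order on $[0,T]$. Taking expectations identifies the terms that are linear in $H$.

For the square, write $F=F_T$, where $F_t=I_t+\int_0^tf_s\,ds$ and $I_t=\int_0^t\langle U_s,dB_s\rangle$. Itô's formula gives
$$\mathsf EF^2=\int_0^T\mathsf E|U_t|^2dt+2\int_0^T\mathsf E[F_tf_t]\,dt . \tag{13}$$
The variable $f_t$ is a function of $B_t$ alone. We claim the Brownian bridge identity
$$\mathsf E[I_tf_t]=\int_0^t\mathsf E\Big[\Big\langle U_s,\frac{B_t-B_s}{t-s}\Big\rangle f_t\Big]ds . \tag{14}$$

For $v<v'<t$, condition on $B_t$ and on the path up to $v$. Both $B_{v'}-B_v$ and $\int_v^{v'}\frac{B_t-B_s}{t-s}ds$ then have mean $\frac{v'-v}{t-v}(B_t-B_v)$. This proves (14) for simple adapted integrands supported in $[0,t-\eta]$. Approximation in $L^2$ extends it to $U_s\mathbf 1\{s\le t-\eta\}$. We may let $\eta\to0$, because the integrand on the right is $O((t-s)^{-1/2})$.

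Since $\tilde x^i=x^i+(B_t^i-B_s^i)/(t-s)$,
$$f_{s,t}=f_s+\Big\langle U_s,\frac{B_t-B_s}{t-s}\Big\rangle . \tag{15}$$
Hence $\mathsf E[F_tf_t]=\int_0^t\mathsf E[f_{s,t}f_t]\,ds$. Inserting this into (13) proves the first claim.

For the second claim, draw $t\sim\omega$, and then draw $s$ from the density
$$\nu(s\mid t)=\frac{\omega(s)}2+\frac{\mathbf 1\{s<t\}}{2\pi\sqrt{s(t-s)}} .$$
A nonincreasing density satisfies $\omega(s)\le1/s$. By (15) and independence of increments,
$$\|f_{s,t}\|_{L^4}\le A\omega(s)+3^{1/4}\sqrt{\frac{A}{s(t-s)}}\le9A\,\nu(s\mid t).$$
The estimate $\mathbf 1\{s<t\}f_{s,t}f_t/(\nu(s\mid t)\,\omega(t))$ is unbiased. By Cauchy–Schwarz, its second moment is at most $81A^4$. ∎

**Proof of Theorem 3.**

*The optimum.* For each constant $c$, the equation
$$\beta\log\rho+\lambda\rho=W+\beta\log\frac{dp_{\rm ref}}{d\mu}-c$$
defines a function $\rho$ that is bounded above and away from zero. Its mean under $\mu$ decreases continuously from $\infty$ to $0$ as $c$ increases. Choose $c$ so that the mean is $1$. This $\rho$ maximizes the strictly concave Lagrangian of (7) pointwise, so $p^*=\rho\mu$. Its exact denoiser is a model, by compact support or by (3).

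The image $X$ is a function of its noising path. Therefore $dP^*/dQ=\rho(X)$, and $H^*=\log(dP^*/dP_{\rm ref})$ is a bounded function of $X$ satisfying
$$\beta H^*-W=-\lambda\rho-c. \tag{16}$$

*The identity.* For $G\in L^2(Q)$ put
$$\Lambda(G)=\tfrac\beta2\operatorname{Var}_QG-\operatorname{Cov}_Q(G,W)-\lambda\,\mathbb E_QG .$$
The two paths are independent, so $\mathbb EF^2=2\operatorname{Var}_QH$. Unbiasedness of $\hat w$ and $g(x,x')+g(x',x)=1$ give $\mathbb E[(\hat w-\frac12)F]=2\operatorname{Cov}_Q(H,W)$. Proposition 2 now yields $L_T(D)=\Lambda(H)$.

Set $L^*=\Lambda(H^*)$ and $\Delta=H-H^*=\log(dP_{D^T}/dP^*)$. By (16) and $\mathbb E_Q\rho=1$,
$$\begin{aligned}L_T(D)-L^*&=\tfrac\beta2\operatorname{Var}_Q\Delta+\operatorname{Cov}_Q(\Delta,\beta H^*-W)-\lambda\,\mathbb E_Q\Delta\\&=\tfrac\beta2\operatorname{Var}_Q\Delta-\lambda\,\mathbb E_Q[\rho\Delta].\end{aligned}$$
Since $-\mathbb E_Q[\rho\Delta]=\mathrm{KL}(P^*\|P_{D^T})$, this is (8).

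*Minimizers.* For $D=D^*$ we have $H=\log\mathbb E_{\rm ref}[e^{H^*}\mid Y_{[0,T]}]$. This converges boundedly to $H^*$, so $L(D^*)=L^*$.

For any $D$, the divergence in (8) is at least that between $P^*$ and $P_D$ restricted to $[0,T]$. As $T\to\infty$, the latter increases to $\mathrm{KL}(P^*\|P_D)$, which is at least $\mathrm{KL}(p^*\|p_D)$. This settles the case $\lambda>0$.

Now let $\lambda=0$, $L(D)=L^*$ and $P_D\ll P_{\rm ref}$. By (8), along some sequence of horizons there are constants $c_T$ with $H-H^*-c_T\to0$ almost surely. Martingale convergence also gives $e^H\to dP_D/dP_{\rm ref}$, and this limit is positive and finite with positive probability. Hence $c_T$ has a finite limit, and $dP_D/dP^*$ is constant. Both are probability measures, so $P_D=P^*$. ∎

**Proof of Corollary 1.** Let $p'$ be $\mu$ conditioned on positive reward. Then $\mathbb E_{p'}W\ge1-2\delta$, $\mathrm{KL}(p'\|\mu)=\log(2/\delta)$ and $\chi^2(p'\|\mu)\le2/\delta$. Comparing $p^*$ with $p'$ in (7) gives $\mathrm{Win}(D^*)\ge1-4\delta$.

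Here $H^*=\log\rho$. By (16), it takes values in an interval of length $1/\beta$, so (3) gives $D^*\in\mathcal D_M$.

If $L(D)\le L^*+\delta^4$, Theorem 3 gives $\mathrm{KL}(p^*\|p_D)\le\delta^2$. By Pinsker's inequality, the two win rates differ by at most $\delta$. ∎

### A.3 Finite-sample convergence

**Proof of Theorem 4.** Write $\mathcal E(D)=L_T(D)-L^*$, and write $\mathbb E_n$ for the sample average.

*A maximal inequality.* Suppose centered variables $\xi_D$ satisfy $|\xi_D|\le v$ and $\mathbb E\xi_D^2\le v\,\mathcal E(D)$. With $\theta=1/(4v)$, the bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb Ee^{\theta\xi_D}\le e^{\theta\mathcal E(D)/4}$. Summing exponential moments over $\mathcal C$ and applying Jensen's inequality yields
$$\mathbb E\max_{D\in\mathcal C}\big(\mathbb E_n\xi_D-\tfrac14\mathcal E(D)\big)\le\frac{4vK}n. \tag{17}$$

*Decomposition.* Subtract from the formula in Proposition 2 the same formula with $H^*$ in place of $H$, and write $F^*$ for the corresponding margin. This does not change the empirical minimizer. Split the difference as $\Phi_D+\Xi_D$, where $\Phi_D$ uses the human label $z$ and
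$$\Xi_D=-\tfrac12\Big(\frac oq-1\Big)(z-\hat g)\,\mathsf E[F-F^*].$$
Then $\mathbb E\Phi_D=\mathcal E(D)$ and $\mathbb E\,\Xi_D=0$. Empirical optimality gives
$$\tfrac12\mathbb E\,\mathcal E(\hat D)\le\min_D\mathcal E(D)+\mathbb E\max_D\big(\mathbb E_n[\mathcal E(D)-\Phi_D]-\tfrac14\mathcal E(D)\big)+\mathbb E\max_D\big(-\mathbb E_n\Xi_D-\tfrac14\mathcal E(D)\big).$$

Let $e_D^2=\mathsf E(F-F^*)^2$. Then $e_D\le4A$. By (8), $\mathbb Ee_D^2=2\operatorname{Var}_Q\Delta\le4\mathcal E(D)/\beta$.

*The fully labeled term.* The quadratic and label terms of $\Phi_D$ together are at most $(\beta A+\frac14)e_D$ in absolute value. Its $\lambda$ term is bounded by $2A$ and has variance at most $\frac12\operatorname{Var}_Q\Delta$. Hence $|\Phi_D|\le7A^2$ and $\operatorname{Var}\Phi_D\le15A^2\mathcal E(D)/\beta$. So (17) applies to $\mathcal E(D)-\Phi_D$ with $v=15A^2/\beta$.

*The correction term.* We have $|\Xi_D|\le2A/q$ and
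$$\mathbb E\,\Xi_D^2\le\frac{\mathbb Ee_D^2}{4q}\le\frac{\mathcal E(D)}{\beta q}.$$
So (17) applies to $-\Xi_D$ with $v=(2A+1/\beta)/q$. Separately, $\mathbb E\max_D|\Xi_D|\le4A\,\mathbb E|z-\hat g|$.

Take the smaller of these two bounds for the correction term, and use $\lambda\,\mathrm{KL}(p^*\|p_{\hat D})\le\mathcal E(\hat D)$. ∎

## B Limitations

The lower bounds concern offline training on binary comparisons, the stochastic sampler, and a bounded change in the network output. They do not cover methods that fit a separate reward model or collect new data. They are worst-case statements, and they do not measure how much parameter sharing across timesteps helps on real images.

The two-timestep loss targets the regularized win rate, as IPO does. Whether a fixed number of timesteps can recover the Bradley–Terry tilt $p_{\rm ref}\,e^{r/\beta}$ exactly remains open. The positive results assume continuous time and a reference that is an exact denoiser. Theorem 4 treats one prompt, a finite class and exact optimization. We report no experiments.
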